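\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}
\usepackage{amssymb}

\newcommand{\dfb}{\stackrel{\Delta}{=}}
\newcommand{\R}{\mathbb R}
\newcommand{\cA}{\mathcal A}
\newcommand{\cC}{\mathcal C}

\newtheorem{theorem}{\textbf{Theorem}}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{\textbf{Lemma}}
\newtheorem{assumption}[theorem]{\textbf{Assumption}}

\title{\LARGE \bf Minimum-time circular formations of fixed-wing UAVs\\ with constant speeds in a narrow annulus}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we determine how quickly identical constant-speed aircraft in still air can change their phases on a circle without leaving a concentric annulus. In units of the minimum turning radius, the annulus has inner radius at least one and width less than two. A known strategy delays an aircraft by sending it to a larger circle. We prove that circles produce every possible mean angular velocity if and only if the outer radius is at most three. Above three, the slowest flight weaves from wall to wall. One triangle gives its mean angular velocity and the exact length of the longest lap. We obtain the minimum formation time, for any number of aircraft, up to an additive $4\pi$. At fixed width this time grows linearly with the radius, against quadratically on circles. The threshold three also holds for the radius of curvature of other smooth closed lanes of constant width less than two, provided that their parallel curves can be flown.
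\end{abstract}

\section{INTRODUCTION}
Teams of fixed-wing Unmanned Aerial Vehicles (UAVs) are well suited to long surveillance missions \cite{beard}. They are often asked to orbit a point with prescribed angles between them. Since each aircraft should stay at its cruise speed, these angles have to be corrected by steering alone \cite{sepulchre,seyboth}.

Garcia de Marina, Sun, Bronz and Hattenberger \cite{source} introduced, and tested in flight, an algorithm that does so by changing the radius tracked by each vehicle. An aircraft that is ahead moves outwards, and one that is behind moves inwards. The commanded radii stay in an interval $[a,b]$ chosen by design, even if communications fail, so the team can be assigned an annulus of airspace. The analysis assumes that each vehicle is always on its commanded circle. At unit speed its angular velocity then lies in $[1/b,1/a]$. Vela Calcerrada \emph{et al.} \cite{vela} have recently added an invariant annulus, an explicit region of attraction, elliptic paths and unequal speeds.

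These works prove convergence, but they leave open how much time the confinement has to cost. How fast can \emph{any} controller reach the formation inside the same annulus, and do concentric circles make full use of it? The fastest way around is clearly the inner wall, so the difficulty is to find the slowest one.

It is well known that an aircraft can be delayed by bending its path. Circular arcs are used for this purpose in \cite{oh}, and oscillations about straight paths, driven by a one-sided consensus law, in \cite{xu}. The closest extremal results that we know concern paths of bounded curvature \cite{dubins} in the unobstructed plane. Between nearby poses such paths can be trapped in a small region \cite{ayala}, and Chen, Wang and Lu \cite{chen} determined all the lengths attainable between two poses. Howard and Treibergs \cite{howard} found the longest closed curve that encloses a given small area. Their extremals consist of tangent unit arcs, as do ours. We are not aware of a sharp bound for flights that must circulate between two walls.

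In this paper we answer the question for identical aircraft in still air and annuli with $1\leq a<b<a+2$, in units of the turning radius. First, we find the exact interval of mean angular velocities. It equals $[1/b,1/a]$ if and only if $b\leq3$, whatever the value of $a$. Second, for $b>3$ we give the length of the longest lap in closed form. Third, we determine the minimum formation time to within $4\pi$. Fourth, for $b>3$ and a target circle on the inner wall, we give the exact time for errors above an explicit level. In that setting we also give a nearly optimal distributed controller for errors spanning less than half a turn. Fifth, we consider smooth closed lanes of constant width below two that are made of flyable parallel curves. The outer wall of such a lane is a longest lap if and only if its curvature is everywhere at least $1/3$.

Section \ref{sec: pre} presents the model and the basic maneuver. Section \ref{sec: cf} states and solves the minimum-time problem, and Section \ref{sec: lane} treats other closed trajectories. Section \ref{sec: perf} compares the resulting times with those obtained on circles.

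\section{Preliminaries}
\label{sec: pre}
\subsection{Notation}
We write $m(\psi)\dfb[\cos\psi\ \ \sin\psi]^T$ and $m^\perp(\psi)\dfb m(\psi+\pi/2)$. A position $p\in\R^2$ has polar coordinates $(\rho,\theta)$, and angles are followed continuously along trajectories. The circle $\rho=r$ is denoted by $\cC_r$, and the airspace is $\cA\dfb\{p: a\leq\rho\leq b\}$.

\subsection{Fixed-wing aircraft's model}
We choose units in which the speed and the minimum turning radius are one. A \emph{flight} is a solution of
\begin{equation}
\dot p=m(\psi),\qquad \dot\psi=u,\qquad |u|\leq1,
\end{equation}
with $u$ measurable. It is \emph{closed} if it returns to its initial position and heading. The centers $q\dfb p+m^\perp(\psi)$ and $o\dfb p-m^\perp(\psi)$ of the left and right turning circles satisfy
\begin{equation}
\dot q=(1-u)m(\psi),\qquad \dot o=(1+u)m(\psi).
\label{eq: centers}
\end{equation}
An aircraft is \emph{on} $\cC_r$ if $\rho=r$ and its heading is the counterclockwise tangent. A \emph{maneuver} is a flight in $\cA$ of finite duration that starts on some $\cC_r$ and ends on some $\cC_{r'}$. Its \emph{sweep} is the increment of $\theta$. The following is in force whenever $\cA$ appears.

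\begin{assumption}
\label{as: narrow}
The radii satisfy $1\leq a<b<a+2$.
\end{assumption}

Thus both walls can be flown, but a turning circle does not fit between them. In a wider annulus an aircraft can simply wait by circling in place.

Define $x\dfb p^Tm(\psi)=\rho\dot\rho$ and $y\dfb-p^Tm^\perp(\psi)=\rho^2\dot\theta$. Then $x^2+y^2=\rho^2$ and $\dot y=ux$. A \emph{leg} is a maximal time interval on which $x\neq0$, and it is \emph{complete} if $x=0$ at both of its ends. On a leg $\rho$ is strictly monotone, and any two instants satisfy
\begin{equation}
|y(t)-y(t')|\leq\tfrac12|\rho(t)^2-\rho(t')^2|.
\label{eq: lip}
\end{equation}

\begin{lemma}
\label{lem: forward}
Consider a flight on $[0,T]$ with $x(0)=x(T)=0$, or on $[0,\infty)$ with $x(0)=0$, such that $0\leq\rho_-\leq\rho\leq\rho_+<\infty$. At any instant with $y=0$ and $\rho>0$,
\begin{equation}
\rho_-(\rho_-+2)\leq\rho^2\leq\rho_+(\rho_+-2).
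\label{eq: radial}
\end{equation}
In particular, if the flight lies in $\cA$, then $\dot\theta$ never vanishes.
\end{lemma}
\begin{proof}
The instant belongs to a leg, whose radii range from some $c$ to some $d>c$. At the corresponding ends $|y|=c$ and $|y|=d$. At an infinite end this holds as a limit along a sequence, because $\rho$ converges and so $\liminf|x|=0$. By (\ref{eq: lip}), $2c\leq\rho^2-c^2$ and $2d\leq d^2-\rho^2$. Hence $d>2$, and (\ref{eq: radial}) follows. In $\cA$ it would give $(a+1)^2\leq(b-1)^2$, contrary to Assumption \ref{as: narrow}.
\end{proof}

\subsection{Crossing between two circles}
Let $a\leq c<d\leq b$. Consider the triangle formed by the origin and two points $o,q$ with
\[
\|o\|=c+1,\qquad \|q\|=d-1,\qquad \|o-q\|=2.
\]
Let $\gamma(c,d)$ be its angle at the origin and $\beta(c,d)$ its angle at $o$. Both are acute, since $c+1$ is a longest side. They satisfy
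\begin{align}
1-\cos\gamma&=\frac{(d-c)(4-d+c)}{2(c+1)(d-1)},\label{eq: gamma}\\
\cos\beta&=\frac{(c+1)^2+4-(d-1)^2}{4(c+1)},\label{eq: beta}\\
\sin\beta&=\tfrac12(d-1)\sin\gamma.\label{eq: sines}
\end{align}
Let an aircraft on $\cC_c$ turn right about $o$ through the angle $\beta$, and then left about $q$ through the exterior angle $\beta+\gamma$. It ends on $\cC_d$, and its radius increases throughout. We call this maneuver a \emph{crossing}, and likewise its mirror image from $\cC_d$ to $\cC_c$. It has sweep $\gamma$ and duration
\[
\tau(c,d)\dfb\gamma+2\beta.
\]
The angle $\alpha$ at $q$ exceeds $\beta$, so $\tau=\pi-\alpha+\beta<\pi$. Moreover, $\tau$ increases with $d$. Indeed, $\beta$ increases by (\ref{eq: beta}), and so does $\cos\alpha=\frac{d-1}{4}-\frac{(c+1)^2-4}{4(d-1)}$.

Integrating $\dot y=ux$ shows that along a crossing $y$ equals
\begin{equation}
y_{c,d}(\rho)\dfb\max\Big\{c-\frac{\rho^2-c^2}{2},\ d-\frac{d^2-\rho^2}{2}\Big\}.
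\label{eq: ycd}
\end{equation}
The first entry increases with $c$ and the second decreases with $d$. A \emph{round trip} is a crossing followed by the crossing back. We write $\gamma^*,\beta^*,\tau^*$ for the values at $(c,d)=(a,b)$.

\section{Circular formations in minimum time}
\label{sec: cf}
\subsection{Problem definition}
Consider $n\geq2$ aircraft on a target circle $\cC_r$, with $a\leq r\leq b$, and desired phases $\theta_1^*,\dots,\theta_n^*$. The team is \emph{in formation} when all the aircraft are on $\cC_r$ and the offsets $\theta_i-\theta_i^*$ agree modulo $2\pi$. We measure the initial error by the length $D$ of the shortest arc of $\mathbb S^1$ that contains all the offsets. As in the experiment of \cite{source}, the aircraft are separated in altitude, so collisions impose no constraint.

We look for the infimum $T^*$ of the times at which the team can be in formation, over all flights that stay in $\cA$. If the aircraft are modeled as always flying on concentric circles, then no control law can finish before
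\begin{equation}
T_{\text{circ}}\dfb\frac{D}{1/a-1/b}.
\label{eq: tcirc}
\end{equation}
We will show that for the actual aircraft the role of $b$ is played by
\begin{equation}
\Lambda\dfb\begin{cases} b & \text{if } b\leq3,\\ 1+2\beta^*/\gamma^* & \text{if } b>3.\end{cases}
\label{eq: Lambda}
\end{equation}

\subsection{The slowest flight}
We need two lemmas. The first compares a leg with a crossing, and the second compares crossings with each other.

\begin{lemma}
\label{lem: leg}
Consider a leg in $\cA$ with $y>0$, extreme radii $c<d$, finite duration $S$ and sweep $\vartheta$. Let $\lambda\geq b$. Then $S-\lambda\vartheta\leq d-c$. If the leg is complete, then
\[
\vartheta\geq\gamma(c,d),\qquad S-\lambda\vartheta\leq\tau(c,d)-\lambda\gamma(c,d).
\]
\end{lemma}
\begin{proof}
Taking $\rho$ as the variable, we have $\vartheta=\int_c^dG\,d\rho$ and $S-\lambda\vartheta=\int_c^dH_\lambda\,d\rho$, where
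\[
G=\frac{y}{\rho\sqrt{\rho^2-y^2}},\qquad H_\lambda=\frac{\rho^2-\lambda y}{\rho\sqrt{\rho^2-y^2}}.
\]
For $0\leq y<\rho\leq\lambda$,
\begin{equation}
\frac{\partial G}{\partial y}=\frac{\rho}{(\rho^2-y^2)^{3/2}}>0,\quad
\frac{\partial H_\lambda}{\partial y}=(y-\lambda)\frac{\partial G}{\partial y}<0.
\label{eq: mono}
\end{equation}
Since $H_\lambda=1$ at $y=0$, the first claim follows. On a complete leg $y=\rho$ at both ends, so (\ref{eq: lip}) gives $y\geq y_{c,d}$. The other two claims then follow from (\ref{eq: mono}).
\end{proof}

Put $k\dfb(b-1)/2$. The delay of a crossing relative to an aircraft on the outer wall is
\[
J(c,d)\dfb\tau-b\gamma=2\beta-2k\gamma.
\]

\begin{lemma}
\label{lem: triangle}
If $b\leq3$, then $J(c,d)\leq0$. If $b>3$, then
\[
F(s)\dfb2\arcsin(k\sin s)-2ks
\]
is strictly increasing and convex on $[0,\gamma^*]$, and
\begin{equation}
J(c,d)\leq F\big(\min\{\gamma(c,d),\gamma^*\}\big).
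\label{eq: JF}
\end{equation}
In both cases $\tau(c,d)\leq\Lambda\gamma(c,d)$. Moreover, $\Lambda>b$ if $b>3$.
\end{lemma}
\begin{proof}
The derivative of $\arcsin(k\sin s)$ is
\[
k\big(1-(k^2-1)\tan^2s\big)^{-1/2}.
\]
For $k\leq1$ it is at most $k$, so (\ref{eq: sines}) gives $\beta\leq k\gamma$. This settles the case $b\leq3$.

For $k>1$ the derivative increases strictly from the value $k$, which gives the properties of $F$. If $\gamma\leq\gamma^*$, then (\ref{eq: JF}) follows from (\ref{eq: sines}). If $\gamma>\gamma^*$, it suffices to check that $\beta\leq\beta^*$. By (\ref{eq: beta}),
\[
\cos\beta(c,d)\geq\frac{c+1}{4}-\frac{k^2-1}{c+1}\geq\cos\beta^*.
\]
Finally, $F(0)=0$ and $F(\gamma^*)=(\Lambda-b)\gamma^*$. Hence $\Lambda>b$, and convexity gives $J\leq(\Lambda-b)\gamma$.
\end{proof}

\begin{theorem}
\label{th: rate}
Under Assumption \ref{as: narrow}, every maneuver with duration $T$ and sweep $\Theta$ satisfies
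\begin{equation}
T/\Lambda\leq\Theta\leq T/a.
\label{eq: rate}
\end{equation}
The mean angular velocities $\lim_{t\to\infty}\theta(t)/t$ of the flights that start on $\cC_r$ and stay in $\cA$ form exactly the interval $[1/\Lambda,1/a]$. This interval equals $[1/b,1/a]$ if and only if $b\leq3$.
\end{theorem}
\begin{proof}
We always have $\dot\theta\leq1/\rho\leq1/a$. By Lemma \ref{lem: forward}, $y>0$. Outside the legs $\dot\theta=1/\rho$, so $1-\Lambda\dot\theta\leq0$ there. The integral of $1-\Lambda\dot\theta$ over a complete leg is nonpositive by Lemmas \ref{lem: leg} and \ref{lem: triangle}. Summing over the at most countably many legs proves (\ref{eq: rate}).

The restriction of an infinite flight to $[0,t]$ has at most one incomplete leg. Therefore $t-\Lambda(\theta(t)-\theta(0))\leq b-a$, and the mean angular velocity lies in $[1/\Lambda,1/a]$. Circles attain every value in $[1/b,1/a]$. For $b>3$, repeated round trips between the walls attain $\gamma^*/\tau^*=1/\Lambda$. Inserting an arc of $\cC_b$ of fixed length after each round trip gives the remaining values.
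\end{proof}

\begin{remark}
At $b=3$ the triangle is isosceles and $\beta^*=\gamma^*$. A round trip from the outer wall then takes exactly as long as the arc that it bypasses, whatever its depth. This is why the threshold does not depend on $a$.
\end{remark}

For $b>3$, a given sweep need not contain a whole number of round trips. The next result accounts exactly for the remainder. For $\Theta\geq0$ and $j\dfb\lfloor\Theta/(2\gamma^*)\rfloor$, define
\begin{align}
M(\Theta)&\dfb\Theta+4j\beta^*+4\arcsin\big(k\sin(\Theta/2-j\gamma^*)\big)\nonumber\\
&=b\Theta+2jF(\gamma^*)+2F(\Theta/2-j\gamma^*).
\label{eq: M}
\end{align}
Note that $M(\Theta)-b\Theta$ is continuous and increasing.

\begin{theorem}
\label{th: exact}
Let Assumption \ref{as: narrow} hold with $b>3$. A maneuver with sweep $\Theta$ that starts and ends on the same circle lasts at most $M(\Theta)$. The bound is attained from $\cC_b$ for every $\Theta$, and from $\cC_a$ for every $\Theta\geq2\gamma^*$. In particular, the longest closed flight that winds once around $\cA$ has length $M(2\pi)$.
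\end{theorem}
\begin{proof}
The idea is to pair the legs into round trips, by the rule used in rainflow cycle counting \cite{rychlik}. Extend $\gamma$ and $J$ symmetrically, with value zero when $c=d$. Let the maneuver have duration $T$ and legs with extreme radii $c_l<d_l$. Lemma \ref{lem: leg} with $\lambda=b$ gives
\[
\textstyle\sum_l\gamma(c_l,d_l)\leq\Theta,\qquad T-b\Theta\leq\sum_lJ(c_l,d_l).
\]

We first reduce to finitely many legs. Since $a>1$, equations (\ref{eq: gamma}) and (\ref{eq: sines}) provide a constant $C$ such that
\[
C^{-1}\sqrt{d-c}\leq\gamma\leq C\sqrt{d-c},\qquad |J|\leq C\sqrt{d-c}.
\]
Hence $\sum_l\sqrt{d_l-c_l}$ converges. Keep finitely many legs so that the others contribute less than $\epsilon$ to this sum. In each remaining time gap, the net change of $\rho$ is at most the sum of $d_l-c_l$ over the legs in that gap. Regard each kept leg and each gap as one step between two radii. By subadditivity of the square root, we obtain a finite cyclic list of radii whose steps satisfy
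\begin{equation}
\textstyle\sum\gamma\leq\Theta+C\epsilon,\qquad T-b\Theta\leq\sum J+2C\epsilon.
\label{eq: list}
\end{equation}

Next, for $c'\leq c\leq d\leq d'$ we claim that
\begin{equation}
\begin{aligned}
\gamma(c',d')+\gamma(c,d)&\leq\gamma(c',d)+\gamma(c,d'),\\
J(c',d')+J(c,d)&\geq J(c',d)+J(c,d').
\end{aligned}
\label{eq: exchange}
\end{equation}
The terms are integrals of $G$ and $H_b$ along the profiles (\ref{eq: ycd}). On $(c',c)$ we have $y_{c',d'}\leq y_{c',d}$, and on $(d,d')$ we have $y_{c',d'}\leq y_{c,d'}$. On $(c,d)$, the larger of $y_{c',d}$ and $y_{c,d'}$ equals $y_{c,d}$, and the smaller is at least $y_{c',d'}$. Thus (\ref{eq: mono}) proves the claim.

We now shorten the list while preserving (\ref{eq: list}). An entry that lies weakly between its neighbors can be deleted, by (\ref{eq: exchange}) with $c=d$. If more than two entries remain and none can be deleted, then the list alternates up and down and has at least four entries. Take a shortest step, with ends $c<d$. Up to reversal, the list around it reads $d',c,d,c'$, where $d'\geq d$ and $c'\leq c$. By (\ref{eq: exchange}), we can replace these three steps by the step from $d'$ to $c'$ and two copies of the step $(c,d)$. We set the copies aside, but keep them in the sums. When at most two entries remain, all the steps in (\ref{eq: list}) come in equal pairs.

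Let $s_i=\min\{\gamma,\gamma^*\}$ for the $i$th pair, and let $S=2\sum_is_i\leq\Theta+C\epsilon$. By (\ref{eq: JF}),
\[
\textstyle T-b\Theta\leq2\sum_iF(s_i)+2C\epsilon.
\]
Since $F$ is convex, moving two of the $s_i$ apart at constant sum does not decrease the right side. We can therefore assume that at most one of them lies in $(0,\gamma^*)$. Then $2\sum_iF(s_i)=M(S)-bS$, and letting $\epsilon\to0$ gives $T\leq M(\Theta)$.

For equality, start on $\cC_b$ and make $j$ round trips to $\cC_a$. Then make one to a circle $\cC_c$ with $\gamma(c,b)=\Theta/2-j\gamma^*$, which exists by continuity. If $j\geq1$, the same crossings can be reordered cyclically to start on $\cC_a$. Finally, a closed flight that winds once counterclockwise is a maneuver when started at a maximum of $\rho$, by Lemma \ref{lem: forward}.
\end{proof}

\subsection{Minimum time and controller design}
The \emph{lag} of a maneuver from $\cC_a$ to $\cC_a$ is $T/a-\Theta\geq0$. It is the phase lost to an aircraft that stays on the inner wall. Define
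\[
\sigma\dfb1/a-1/\Lambda,\qquad P\dfb2\tau^*<2\pi,\qquad \ell\dfb P/a-2\gamma^*.
\]
A round trip between the walls has duration $P$ and lag $\ell>0$. For $b>3$ we have $\ell=\sigma P$.

\begin{lemma}
\label{lem: lag}
Every lag $\delta\in[0,\ell]$ is produced by a maneuver of duration exactly $P$. Every lag $\delta\geq0$ is produced by a maneuver of duration at most $\delta/\sigma+P$.
\end{lemma}
\begin{proof}
The lag of a round trip from $\cC_a$ to $\cC_d$ is continuous in $d$ and equals $\ell$ at $d=b$. It is at most $4\beta(a,d)$, which tends to zero as $d\to a$. The trip lasts $2\tau(a,d)\leq P$, and waiting on $\cC_a$ adds no lag. This proves the first claim.

Now let $\delta>\ell$. If $b>3$, concatenate $\lceil\delta/\ell\rceil$ such maneuvers. If $b\leq3$, cross to $\cC_b$, stay there for a time $(\delta-\ell)/\sigma$, and cross back.
\end{proof}

\begin{theorem}
\label{th: time}
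Under Assumption \ref{as: narrow}, for every $n$, every $r\in[a,b]$ and all initial and desired phases,
\begin{equation}
\frac{D}{1/a-1/\Lambda}\leq T^*\leq\frac{D}{1/a-1/\Lambda}+4\pi.
\label{eq: time}
\end{equation}
If in addition $r=a$, $b>3$ and $D\geq\ell$, then $T^*=a(D+\Theta^*)$, where $\Theta^*$ is the unique solution of $M(\Theta)=a(D+\Theta)$.
\end{theorem}
\begin{proof}
Suppose that the team is in formation at time $T$. Then the initial offsets plus the sweeps agree modulo $2\pi$. By (\ref{eq: rate}), the sweeps lie in an interval of length $\sigma T$. Hence $D\leq\sigma T$.

Conversely, after a common shift, represent the offsets by numbers $\xi_i\in[0,D]$. All the aircraft first cross to $\cC_a$. Aircraft $i$ produces the lag $\xi_i$ by Lemma \ref{lem: lag}, and waits on $\cC_a$ until this stage has lasted $D/\sigma+P$. Then all cross back to $\cC_r$. The two common crossings, omitted if $r=a$, leave the relative phases unchanged and last less than $\pi$ each. This proves (\ref{eq: time}).

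For the last claim, note that $M(\Theta)-a\Theta$ increases continuously from zero to infinity and equals $a\ell$ at $2\gamma^*$. Thus $\Theta^*$ is well defined, and $\Theta^*\geq2\gamma^*$. Since lags are nonnegative, reaching the formation requires some aircraft to have lag at least $D$. Its sweep satisfies
\[
a(D+\Theta)\leq T\leq M(\Theta)
\]
by Theorem \ref{th: exact}. Hence $\Theta\geq\Theta^*$ and $T\geq a(D+\Theta^*)$. On the other hand, the extremal maneuvers of Theorem \ref{th: exact} with sweeps in $[2\gamma^*,\Theta^*]$ produce every lag in $[\ell,D]$ within the time $M(\Theta^*)$. Smaller lags need only the time $P=M(2\gamma^*)$.
\end{proof}

The construction above uses all the initial offsets. When $r=a$ and $b>3$, a feedback between neighbors does almost as well. Consider a connected undirected graph with diameter $\Delta$ and neighbor sets $\mathcal N_i$. Let $e_{ij}\in(-\pi,\pi]$ represent the error $(\theta_i-\theta_i^*)-(\theta_j-\theta_j^*)$. At the common instants $0,P,2P,\dots$, aircraft $i$ starts the maneuver of duration $P$ from Lemma \ref{lem: lag} with the lag
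\begin{equation}
\delta_i=\min\Big\{\ell,\ \max\big\{0,\max_{j\in\mathcal N_i}e_{ij}\big\}\Big\}.
\label{eq: law}
\end{equation}
This is a rate-limited form of the familiar min-consensus rule. Related rules for constant-speed vehicles appear in \cite{xu,xiao}.

\begin{theorem}
\label{th: law}
Let Assumption \ref{as: narrow} hold with $r=a$, $b>3$ and $D<\pi$. Under (\ref{eq: law}), the team is exactly in formation at all times after $T^*+2\pi\Delta$.
\end{theorem}
\begin{proof}
Let $\xi_i(h)$ be the offsets at time $hP$, in a frame rotating at the rate $1/a$. Choose them so that $\xi_i(0)\in[0,D]$ and $\xi_{i_0}(0)=0$ for some $i_0$. While they remain in $[0,D]$, we have $e_{ij}=\xi_i-\xi_j$, and therefore
\[
\xi_i(h+1)=\max\Big\{\xi_i(h)-\ell,\ \min_{j\in\mathcal N_i\cup\{i\}}\xi_j(h)\Big\}.
\]
So they do remain in $[0,D]$, and $\xi_{i_0}$ stays zero. Let $\nu_i$ be the graph distance from $i$ to $i_0$. We claim that
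\[
\xi_i(h)\leq\max\{0,\ D-\ell(h+1-\nu_i)\}.
\]
This is clear for $h=0$ and for $i=i_0$. The inductive step follows from the bounds for $i$ and for a neighbor at distance $\nu_i-1$. All the offsets thus vanish after $\lceil D/\ell\rceil+\Delta-1$ periods. These last at most $D/\sigma+P\Delta$, and (\ref{eq: time}) concludes the proof.
\end{proof}

\begin{remark}
If a measurement is lost, that neighbor is left out of (\ref{eq: law}), and an aircraft without measurements takes $\delta_i=0$. Every maneuver lies in $\cA$ and ends on $\cC_a$. The confinement under broken communications that motivates \cite{source} is therefore retained.
\end{remark}

\section{Other closed trajectories}
\label{sec: lane}
It is suggested in \cite{source} that circles be replaced by the level sets around another closed curve. We now show that the threshold three does not rely on rotational symmetry.

Let $\Gamma$ be a smooth simple closed curve, oriented counterclockwise, with curvature $\kappa$ and length $|\Gamma|$. Let $\Gamma_s$ be obtained by moving each point a distance $s$ along the inner normal. We call $\bigcup_{0\leq s\leq w}\Gamma_s$ a \emph{lane} of width $w$ if these curves are regular, simple and pairwise disjoint, and have curvature at most one in absolute value. A \emph{lap} is a closed flight in the lane that winds once counterclockwise.

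We use Blaschke's rolling theorem \cite{blaschke} in the following form. Let the radii of curvature of a closed convex curve lie in $[R_1,R_2]$, and consider the discs tangent to it at any one point, on its inner side. Then the disc of radius $R_1$ lies inside the curve, and the disc of radius $R_2$ contains the curve.

\begin{theorem}
\label{th: lane}
In a lane of width $0<w<2$, the outer wall $\Gamma$ is a longest lap if and only if $\kappa\geq1/3$ everywhere. In that case, every closed flight in the lane that winds $N\geq1$ times has length in $[N|\Gamma_w|,N|\Gamma|]$.
\end{theorem}
\begin{proof}
Suppose first that $\kappa<1/3$ somewhere. Since $\kappa$ is positive somewhere, there is a point with $0<\kappa<1/3$. At the corresponding point, $\Gamma_1$ has curvature $\kappa_1=\kappa/(1-\kappa)<1/2$. When the aircraft follows $\Gamma$, its left center $q$ follows $\Gamma_1$. Replace a short arc of $\Gamma_1$ at that point, with chord $h$, by the minor arc of radius two that has the same ends and bulges inwards. By (\ref{eq: centers}), a left, a right and a left turn realize this path of $q$.

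The signed distance to $\Gamma$, defined locally around the normal segment, has unit gradient. It is at least one at $q$, and hence nonnegative at $p$. So the new lap stays in the lane for small $h$. Both laps turn through $2\pi$, and by (\ref{eq: centers}) each is longer than the path of its left center by $2\pi$. The new lap therefore exceeds $|\Gamma|$ by $(1/4-\kappa_1^2)h^3/24+O(h^4)$, which is positive for small $h$.

Now suppose that $\kappa\geq1/3$. Parametrize $\Gamma$ by the angle $\varphi$ of its tangent, so that $\Gamma_s(\varphi)=\Gamma(\varphi)+s\,m^\perp(\varphi)$. Its radius of curvature $R(\varphi)$ lies in $[1+w,3]$, because $\Gamma_w$ can be flown. Thus $\Gamma_1$ bounds a convex body $K$. For every $\varphi$, Blaschke's theorem gives three facts. The lane lies within distance three of $\Gamma_3(\varphi)$. The body $K$ lies in the closed disc $B_\varphi$ of radius two about $\Gamma_3(\varphi)$. The open unit disc about $\Gamma_{1+w}(\varphi)$ misses the lane.

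Consider a closed flight of length $T$ that winds $N$ times.

\emph{Step 1: the flight always advances.} Suppose that its heading is normal to $\Gamma_s$ at the point $\Gamma_s(\varphi)$. Apply Lemma \ref{lem: forward} with the origin at $\Gamma_3(\varphi)$ and then at $\Gamma_{1+w}(\varphi)$, starting the flight each time at a farthest point. We obtain $(3-s)^2\leq3\leq(1+w-s)^2$, contrary to $w<2$. Since $N\geq1$, the heading always makes an acute angle with the tangent of the parallel curve. Hence $\psi$ increases by $2\pi N$. Moreover, the state
\begin{equation}
p=\Gamma_s(\varphi),\qquad m(\psi)=-m(\varphi),\qquad s\leq2,
\label{eq: never}
\end{equation}
never occurs. For $0\leq s\leq w$ we have just excluded it, and for the other values of $s$ the point is outside the lane.

\emph{Step 2: the left center stays in $K$.} Let $s$ be the minimum of $(q(t)-\Gamma(\varphi))^Tm^\perp(\varphi)$ over $t$ and $\varphi$. We must show that $s\geq1$. From a minimizer, move $t$ in the direction in which $p^Tm^\perp(\varphi)$ decreases, until this periodic function is stationary. By (\ref{eq: centers}), $q^Tm^\perp(\varphi)$ does not increase meanwhile. So there is a minimizer with $m(\psi)=\pm m(\varphi)$. Stationarity in $\varphi$ gives $q=\Gamma_s(\varphi)$, and hence $p=\Gamma_{s\mp1}(\varphi)$. If $s<1$, the upper sign places $p$ outside $\Gamma$, and the lower sign gives the state (\ref{eq: never}). Both are impossible.

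\emph{Step 3: a representation of the right center.} Consider the circle $z(\alpha)\dfb o+2m^\perp(\alpha)$, which passes through $q=z(\psi)\in K$. The disc that it bounds does not contain $K$. Otherwise it would support $K$ at $q$, so that $q=\Gamma_1(\psi+\pi)$ and $p=\Gamma_2(\psi+\pi)$, which is again (\ref{eq: never}). In particular, $o\neq\Gamma_3(\varphi)$ for all $\varphi$. Hence the circle lies in no $B_\varphi$, and so it is not contained in $K$.

Decrease $\alpha$ from $\psi$ until $z(\alpha)$ is about to leave $K$, say at $z(\chi)=\Gamma_1(\varphi)$. The direction of motion $m(\chi)$ does not point strictly inwards there, so we can take $\eta\dfb\varphi-\chi\in[0,\pi]$. The value $\eta=\pi$ would give $o=\Gamma_3(\varphi)$. Therefore
\begin{equation}
o=\Gamma_1(\varphi)-2m^\perp(\chi),\qquad 0\leq\eta<\pi.
\label{eq: rep}
\end{equation}
For any representation (\ref{eq: rep}), put $\mu=(\chi+\varphi)/2$. The center of $B_\varphi$ is then $o+4\cos(\eta/2)m^\perp(\mu)$. Hence $z(\alpha)\in B_\varphi$ if and only if $\cos(\alpha-\mu)\geq\cos(\eta/2)$, that is, $\alpha\in[\chi,\varphi]$ modulo $2\pi$. Since $q\in B_\varphi$, we can choose real representatives with $\chi\leq\psi\leq\varphi$.

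For a second representation $(\varphi',\chi')$, the same criterion places both $\chi'-\chi$ and $\chi-\chi'$ in $[0,\pi)$ modulo $2\pi$. So the representation is unique. A limit of representations is again one, because $\eta=\pi$ is excluded. By compactness, $\varphi$ and $\chi$ are continuous in $t$, and $\eta\leq\bar\eta$ for some $\bar\eta<\pi$. Like $\psi$, both angles increase by $2\pi N$ over the flight.

\emph{Step 4: integration.} Where $\eta>0$, the inverse function theorem shows that $\varphi$ and $\chi$ are locally Lipschitz. Differentiating (\ref{eq: rep}) gives
\begin{equation}
(1+u)\,m(\psi)=(R-1)\dot\varphi\,m(\varphi)+2\dot\chi\,m(\chi).
\label{eq: split}
\end{equation}
Both coefficients on the right are nonnegative, since $\chi\leq\psi\leq\varphi$. Projection on $m(\mu)$ bounds their sum by $2/\cos(\bar\eta/2)$, and we have $R-1\geq w$. Thus the continuous functions $\varphi-\psi$ and $\psi-\chi$ have uniformly bounded derivatives where $\eta>0$, and they vanish elsewhere. They are therefore Lipschitz, and (\ref{eq: split}) holds almost everywhere.

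Projecting on $m(\mu)$ and using $\cos(\psi-\mu)\geq\cos(\eta/2)$, we obtain
\[
1+u\leq(R-1)\dot\varphi+2\dot\chi.
\]
Integration gives $T+2\pi N\leq N(|\Gamma|-2\pi)+4\pi N$, that is, $T\leq N|\Gamma|$. Finally, the nearest-point projection onto the convex curve $\Gamma_w$ from outside does not increase length, so $T\geq N|\Gamma_w|$.
\end{proof}

For example, the elliptic outer wall of such a lane, with semi-axes $A\geq B$, is a longest lap exactly when $A^2/B\leq3$.

\section{Performance comparison}
\label{sec: perf}
Fix the width $w=b-a$ and let $a\to\infty$. By (\ref{eq: beta}), $\beta^*$ tends to $\beta_\infty=\arccos(1-w/2)$. By (\ref{eq: sines}), $\Lambda/a$ tends to $\beta_\infty/\sin\beta_\infty$. Theorem \ref{th: time} then gives
\[
\frac{T^*}{a}\to\frac{D}{1-\sin\beta_\infty/\beta_\infty},
\]
whereas $T_{\text{circ}}/a=Db/w$. The optimal maneuver thus needs a bounded number of laps, while on circles this number grows in proportion to the radius.

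Table \ref{tab: laps} evaluates the formulas for $w=1$ and $D=\pi$. For a turning radius of $20$ m, its third row describes an orbit of radius $400$ m in a corridor $20$ m wide. These are values for the model, which has neither wind nor roll dynamics, and no flight test is reported here. The lower bound in (\ref{eq: time}) remains valid if the roll rate is also limited.

\begin{table}[h]
\centering
\caption{Formation time in laps of the inner wall. The optimum exceeds the last column by at most $2/a$.}
\label{tab: laps}
\begin{tabular}{ccccc}
\hline
$a$ & $b$ & $\Lambda$ & On circles (\ref{eq: tcirc}) & Lower bound (\ref{eq: time})\\
\hline
2 & 3 & 3 & 1.5 & 1.50\\
4 & 5 & 5.43 & 2.5 & 1.90\\
20 & 21 & 24.8 & 10.5 & 2.59\\
100 & 101 & 121.5 & 50.5 & 2.82\\
\hline
\end{tabular}
\end{table}

\section{Conclusions}
We have determined, to within $4\pi$, the time that identical constant-speed aircraft in still air need to reach a circular formation in a flyable annulus narrower than their turning circle. Concentric circles provide the whole range of mean angular velocities exactly when the outer radius is at most three turning radii. On larger orbits, weaving between the walls is the slowest way around, and its advantage at fixed width grows without bound with the radius. The same threshold decides when the outer wall of a narrow lane is a longest lap. The exact longest lap of a non-circular lane beyond that threshold, and the effect of wind, remain open.

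\end{document}
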